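\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\rm T}}
\newcommand{\ep}{\epsilon}
\newcommand{\sa}{\sqrt{\alpha}}

\begin{document}

\title{Investment Concentration under Convex Trading Rules in a Gaussian Market:\\ Sharp Thresholds for Uniqueness and Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the most and least concentrated portfolios of given budget and investment risk when portfolios must also obey convex trading rules. We assume independent Gaussian returns, a ratio $\alpha>1$ of scenarios to assets, and rules that allow the equally weighted portfolio. The Lagrangian is then a possibly indefinite quadratic function on a convex cone. For every such cone, and every fixed risk multiplier away from two explicit thresholds, we prove that with probability exponentially close to one the Lagrangian either is unbounded or has exactly one stationary point. In the second case, projected steepest descent converges to that point from any start. For cones of extensive dimension and bounded risk levels above the minimal risk, we deduce a sharp transition. Below an explicit critical risk, the duality gap is exactly zero and the extreme concentration is given asymptotically by a Gaussian width formula. Above it, the gap is bounded away from zero. With no rules, the formula reduces to the replica prediction of Shinzato. When short selling is banned, the transition occurs at investment concentration $\pi$, for every $\alpha>1$.
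\end{abstract}
\maketitle

\section{Introduction}

In the mean-variance model of Markowitz \cite{Markowitz}, risk has to be estimated from finitely many scenarios. When their number is comparable to the number of assets, portfolio selection becomes a problem with quenched disorder, and it has been studied extensively by the methods of statistical mechanics. Shinzato \cite{S1} computed by replica analysis the minimal investment risk at fixed budget and investment concentration. In Ref.~\cite{S2} he treated the dual problem, found the range of the concentration at fixed budget and risk, and checked it by steepest descent on a Lagrangian. Tada et al.\ \cite{Tada} rederived these results from the spectrum of the Wishart matrix. Kondor et al.\ \cite{Kondor} solved by replicas the convex problem of minimizing the risk without short selling. Ref.~\cite{S2} leaves two questions open: how far the dual structure extends, and what happens when short selling is regulated.

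Both questions meet the same obstacle. With no trading rules, the problem of Ref.~\cite{S2} is a trust-region problem, for which duality holds deterministically \cite{Xia}. Inequality constraints destroy this property. Jeyakumar and Li \cite{JL} recovered it under a condition on eigenvalue multiplicities, and Burer and Ye \cite{BY} obtained exact relaxations for random problems with few constraints. Neither result applies to a ban on short selling. On the simplex, quadratic optimization is NP-hard \cite{MS} and can have exponentially many local optima \cite{Bomze}. The convex Gaussian min-max theorem \cite{TOH} does not apply to an indefinite objective either.

We address both questions for independent Gaussian returns, a scenario ratio $\alpha>1$, and any closed convex set of rules that allows the equally weighted portfolio. Theorem~\ref{th1} states that, for a fixed risk multiplier away from two explicit thresholds, the Lagrangian with high probability either is unbounded or has a single stationary point. Thus boundedness alone, without convexity, excludes spurious local optima and saddles. The rules need no symmetry or product structure, and there may be arbitrarily many of them. Theorem~\ref{th2} concerns rules that leave a cone of extensive dimension, at bounded risk levels above the minimal risk. It locates the risk level up to which Lagrangian duality is exact, and gives the extreme concentrations up to that level. For a ban on short selling, the corresponding concentration is $\pi$ (Corollary~\ref{cor}).

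Our method belongs to the study of topological trivialization by the Kac--Rice formula. Fyodorov and Le Doussal \cite{FLD} analyzed a random quadratic form with a field on the sphere, and Belius et al.\ \cite{Belius} and Huang and Sellke \cite{HS} treated spherical spin glasses. Ros et al.\ \cite{Ros} made a Kac--Rice calculation over the faces of the orthant for random Lotka--Volterra equations, for which Bunin \cite{Bunin} had predicted a phase with a unique equilibrium. Montanari and Richard \cite{MR} found by message passing the largest value of a Gaussian quadratic form on the nonnegative part of the sphere. These works use the symmetry of the sphere or the orthant, and a general cone has none. Our main step is to bound the Kac--Rice density on each face by the probability that a shifted Gaussian vector projects onto that face. As in the theory of conic intrinsic volumes \cite{ALMT}, these probabilities add up to one, so the faces never have to be counted.

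Section~\ref{sec2} describes the model and states the theorems. Section~\ref{sec3} counts stationary points, and Section~\ref{sec4} derives the dual structure. Section~\ref{sec5} treats the ban on short selling, and Section~\ref{sec6} lists what remains open. Two random matrix lemmas are proved in the appendices.

\section{Model Setting}\label{sec2}

There are $N$ assets and $p=\lfloor\alpha N\rfloor$ scenarios, where $\alpha>1$ is fixed. The return rate matrix $X\in\mathbb R^{N\times p}$ has independent centered Gaussian entries of variance $1/N$, and $J=XX\T$. We write a portfolio with $\sum_iw_i=N$ as $u=w/\sqrt N$. The equally weighted portfolio is then the unit vector $e=(1,\dots,1)\T/\sqrt N$, and the budget constraint is $e\cdot u=1$. The investment concentration is $|u|^2$. We call $u\T Ju$ the risk; it is twice the investment risk per asset of Ref.~\cite{S2}.

The trading rules are a deterministic closed convex set $K\subset\{e\cdot u=1\}$ with $e\in K$. Bans or limits on short selling, position caps and leverage limits are examples. Let $C$ be the closed cone generated by $K$, so that
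\begin{equation}\label{KC}
K=C\cap\{e\cdot u=1\}.
\end{equation}
For a risk coefficient $\kappa$, put $\rho=\kappa(\alpha-1)$. The feasible portfolio subset is
\[
W=\{u\in K: u\T Ju=\rho\}.
\]
Let $q_{\max}$ and $q_{\min}$ be the extremes of $|u|^2$ on $W$, equal to $-\infty$ and $+\infty$ if $W$ is empty. The Lagrangian of Ref.~\cite{S2} and its dual values are
\begin{gather*}
\mathcal L(u,\nu,\theta)=|u|^2+2\nu(1-e\cdot u)+\theta(u\T Ju-\rho),\\
d_{\max}=\inf_{\nu,\theta}\sup_{u\in C}\mathcal L\ \ge q_{\max},\qquad
d_{\min}=\sup_{\nu,\theta}\inf_{u\in C}\mathcal L\ \le q_{\min}.
\end{gather*}
For a sign $s=\pm1$ and $\lambda\in\mathbb R$, define
\[
A=s(\lambda I-J),\qquad f(v)=\tfrac12v\T Av-e\cdot v .
\]
This is the Lagrangian up to scaling, since for $a>0$ and $\lambda\ne0$,
\begin{equation}\label{Lf}
\mathcal L(av,\,sa/\lambda,\,-1/\lambda)=\frac{2sa^2}{\lambda}f(v)+\text{const}.
\end{equation}
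Let $C^\circ$ be the polar cone. We call $v\in C$ \emph{stationary} if it satisfies the first-order conditions for minimizing $f$ on $C$, namely $e-Av\in C^\circ$ and $v\cdot(e-Av)=0$.

Let $P$ be the Euclidean projection onto $C$, and let $g$ be a centered Gaussian vector with covariance $I/N$. Put
\[
\omega=\E|Pg|\in(0,1],\qquad \lambda_\pm=(\sa\pm\omega)^2 .
\]
Up to a bounded error, $N\omega^2$ is the statistical dimension of $C$ \cite{ALMT}.

An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-\exp(-cN)$ for $N\ge N_0$. Here $c>0$ and $N_0$ may depend on $\alpha$ and on fixed tolerances such as $\ep$, but never on $C$, $K$, $\lambda$ or $\kappa$.

\begin{theorem}\label{th1}
Let $\alpha>1$ and $\ep>0$. Let $C\subset\mathbb R^N$ be any closed convex cone containing $e$, and let $s$ and $\lambda$ be deterministic.

(i) If $s(\lambda-\lambda_s)\ge\ep$, then w.o.p.\ $f$ has exactly one stationary point on $C$. It is the global minimizer, and the iteration $v\mapsto P\big(v-(Av-e)/\|A\|\big)$ converges to it from every start.

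(ii) If $s(\lambda-\lambda_s)\le-\ep$, then w.o.p.\ $f$ is unbounded below on $C$.
\end{theorem}

To state the result on duality, we define for $y\ge1$
\[
\Omega_g(y)=\max\{g\cdot u:u\in K,\ |u|\le y\},\qquad \Omega(y)=\E\,\Omega_g(y),
\]
and we put
\[
\rho_0=\min_{y\ge1}\big(\sa\,y-\Omega(y)\big)^2,\qquad
q_c=\left(\frac{\E|Pg|}{\E[e\cdot Pg]}\right)^2 .
\]
The number $\rho_0$ plays the role of the minimal risk. The critical concentration $q_c$ is that of a portfolio obtained by projecting pure noise onto $C$. It does not depend on $\alpha$.

\begin{theorem}\label{th2}
Let $\alpha>1$ and $0<\ep<1$. Let $K$ be a closed convex set of portfolios with $e\in K$ and $\omega\ge\ep$, and let $\rho_0+\ep\le\rho\le1/\ep$. For large $N$,
\begin{equation}\label{Q}
Q=\big\{q\ge1:\ |\sqrt\rho-\sqrt{\alpha q}|\le\Omega(\sqrt q)\big\}
\end{equation}
is a nonempty compact interval. There is $c=c(\alpha,\ep)>0$ such that the following hold w.o.p.

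(i) If $\rho\le\lambda_-q_c-\ep$, then $q_{\max}=d_{\max}$ and $|q_{\max}-\max Q|\le\ep$.

(ii) If $\rho\le\lambda_+q_c-\ep$, then $q_{\min}=d_{\min}$ and $|q_{\min}-\min Q|\le\ep$.

(iii) If $\rho\ge\lambda_-q_c+\ep$, then $d_{\max}-q_{\max}\ge c$. If $\rho\ge\lambda_+q_c+\ep$, then $q_{\min}-d_{\min}\ge c$.

In (i), an optimal portfolio maximizes $\mathcal L$ on $C$ for suitable multipliers, and it has the least risk among portfolios of $K$ with the same concentration. In (ii), an optimal portfolio minimizes $\mathcal L$, and it has the least or the greatest such risk. If $K$ is a polyhedron, this portfolio is the only point satisfying the first-order conditions of its Lagrangian problem.
\end{theorem}

We make three comments. First, with no rules $C$ is a half-space, so $\omega\to1$, $\Omega(y)\to\sqrt{y^2-1}$, $\rho_0\to\alpha-1$ and $q_c\to\infty$. The endpoints of $Q$ tend to $(\sqrt{\alpha\kappa}\pm\sqrt{\kappa-1})^2/(\alpha-1)$, which is the result of Ref.~\cite{S2}.

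Second, $f$ is convex on $\mathbb R^N$ only when $\lambda$ lies outside the spectrum of $J$, which fills $[(\sa-1)^2,(\sa+1)^2]$. When $\omega$ stays below one, Theorem~\ref{th1}(i) therefore covers matrices $A$ with a positive fraction of negative eigenvalues. It has no deterministic analogue. Adding a large multiple of $ee\T$ makes any quadratic form positive on the orthant, and leaves its local minima on the simplex unchanged.

Third, by rotation invariance $e$ may be any unit vector. After whitening, the theorems thus cover Gaussian returns with any nonsingular covariance, provided the true minimum-variance portfolio obeys the rules. In that setting $|u|^2$ is the true variance divided by its minimum.

\section{Kac--Rice Analysis}\label{sec3}

In this section $C$ is any closed convex cone containing $e$, and $K$ is defined by Eq.~\eqref{KC}.

\subsection{Preliminaries}

Every $z$ has a unique decomposition $z=v+n$ with $v\in C$, $n\in C^\circ$ and $v\cdot n=0$, and in it $v=Pz$. In particular,
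\begin{equation}\label{moreau}
z\cdot v'\le Pz\cdot v'\qquad(v'\in C).
\end{equation}
Stationary points correspond one-to-one, through $v=Pz$, to solutions of
\[
\mathcal N(z):=APz+z-Pz=e .
\]
The map $\mathcal N$ is the normal map of Robinson \cite{Robinson}.

We use Gaussian concentration for Lipschitz functions, and Gordon's inequality \cite{Gordon,DS} in the following form. For a nonempty closed subset $S$ of the unit sphere and $\tau>0$, with probability at least $1-2\exp(-N\tau^2/2)$,
\begin{equation}\label{gordon}
\max_{x\in S}\Big|\,|X\T x|-\sqrt{p/N}\,\Big|\le\E\max_{x\in S}g\cdot x+\tau+N^{-1/2}.
\end{equation}

The functions $\Omega_g$ and $\Omega$ are nondecreasing and concave, and $\Omega(1)=0$. For $u\in K$ we have $|u-e|^2=|u|^2-1$. Shrinking $u$ toward $e$ therefore gives
\begin{equation}\label{modulus}
|\Omega(y)-\Omega(y')|\le\big|\sqrt{y^2-1}-\sqrt{y'^2-1}\big| .
\end{equation}
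Concentration on a finite grid and monotonicity then show that, for fixed $R$ and $\eta>0$, w.o.p.
\begin{equation}\label{typical}
|g\cdot e|\le\eta,\qquad \big||Pg|-\omega\big|\le\eta,\qquad \sup_{[1,R]}|\Omega_g-\Omega|\le\eta .
\end{equation}

\subsection{Counting stationary points on a polyhedral cone}

Let $C$ be polyhedral. A stationary point $v$ is nonzero, because $e\notin C^\circ$. Let $F$ be the face containing $v$ in its relative interior, $L$ its span, $k=\dim L$, and $A_L$ the compression of $A$ to $L$. The order parameters of $v$ are
\[
t=1/|v|,\quad x=tv,\quad \mu=e\cdot x,\quad r=|X\T x|,\quad \phi=k/N,\quad \beta=t\mu/r .
\]
Stationarity gives $x\T Ax=t\mu$, which is the first equation below. When $\beta>0$, the other two define $b>\chi\ge0$:
\begin{equation}\label{param}
\lambda=r(r+s\beta),\qquad b-\chi=\beta,\qquad b\chi=\phi .
\end{equation}

We say that $v$ is \emph{in range} if $t,r,\mu\in[1/R,R]$. Such a point is \emph{good} if, with $y=1/\mu$,
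\begin{itemize}
\item[(G1)] $A_L\succeq\eta I$;
\item[(G2)] $|r-\sa-s\chi|\le\delta$;
\item[(G3)] $|\Omega(y)-\chi y|\le\delta$, and $\Omega(y')\le\Omega(y)+b(y'-y)+\delta$ for all $y'\in[1,R]$;
\item[(G4)] $\phi\ge\omega^2-\delta$.
\end{itemize}
A stationary point in range that is not good is \emph{bad}.

\begin{proposition}\label{prop}
Given $R>1$ and $\delta>0$, there are $\eta,c>0$ and $N_0$ with the following property. For $N\ge N_0$, every polyhedral cone $C\ni e$, and all $s,\lambda$ with $|\lambda|\le R$ and $s(\lambda-\alpha)\ge0$,
\begin{equation}\label{first}
\E\sum_{v\ {\rm bad}}\big(1+\|A_L^{-1}\|\big)\le\exp(-cN).
\end{equation}
\end{proposition}

The proof uses two lemmas from the appendices. Let $U_\phi(\lambda)$ be the integral of $\log|\lambda-\cdot|$ against the Marchenko--Pastur measure of mass $\phi$, recalled in Appendix~\ref{appA}. Put
\[
V=\frac{\alpha-r^2}{2}+\frac\alpha2\log\frac{r^2}{\alpha}-\phi\log(rb)+\frac{\chi^2}{2},
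\qquad \Psi=V+U_\phi(\lambda).
\]

\begin{lemma}\label{lemA}
Assume Eq.~\eqref{param}, with $r,\beta>0$, $\phi\in[0,1]$ and $s(\lambda-\alpha)\ge0$. Then $\Psi\le0$, and equality implies $r=\sa+s\chi$.
\end{lemma}

Next, let $\zeta\in\mathbb R^{k-1}$, and let $Y$ be a $(k-1)\times(p-1)$ matrix of independent centered Gaussians of variance $1/N$. Put
\begin{equation}\label{H}
H=s\left[\lambda I-\begin{pmatrix}r^2&r\zeta\T\\ r\zeta&\zeta\zeta\T+YY\T\end{pmatrix}\right],
\qquad \Delta=|\det H|\,(1+\|H^{-1}\|).
\end{equation}

\begin{lemma}\label{lemB}
Let $N\to\infty$ along a sequence on which $s$ is fixed and $\lambda,r,|\zeta|,\phi$ converge. Use the same letters for the limits.

(a) $\limsup N^{-1}\log(\E\Delta^2)^{1/2}\le U_\phi(\lambda)$.

(b) Suppose the limits satisfy Eq.~\eqref{param} with $\beta>0$, $r=\sa+s\chi$ and $|\zeta|^2\le\beta\chi$. Then for some $c>0$ and all large $N$, $H\succeq cI$ with probability at least $1-\exp(-cN)$.
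\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop}]
Implied constants depend only on $R$ and $\alpha$.

\emph{Step 1: the density on one face.} Let $e_L$ be the projection of $e$ onto $L$. A face with $e_L=0$ carries no point in range, so assume $e_L\neq0$. Almost surely, the equation $Av+n=e$ has a unique solution $(v,n)\in L\times L^\perp$. It is a stationary point belonging to $F$ exactly when $v\in{\rm ri}\,F$ and $n\in F^\diamond:=C^\circ\cap L^\perp$. For nonnegative measurable $\psi$, the Kac--Rice formula reads
\begin{equation}\label{KR}
\E\,\psi(v,n,A_L)=\int_L\!dv\int_{L^\perp}\!dn\ p_{Av}(e-n)\,
\E\big[\,|\det A_L|\,\psi(v,n,A_L)\,\big|\,Av=e-n\big],
\end{equation}
where $p_{Av}$ is the density of $Av$.

Here this formula is just a change of variables. The matrix $A$ has a density on symmetric matrices. Take the first coordinate axis in $L$, and condition on the entries outside the first row and column. Almost surely $v_1\ne0$, and then $Av+n=e$ determines the first column from $(v,n)$. The Jacobian of $Av+n$ is $\det A_L$ with respect to $(v,n)$, and $v_1^N$ with respect to that column. The same factor $|v_1|^{-N}$ occurs in $p_{Av}$, and Eq.~\eqref{KR} follows.

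For fixed $x$, choose an orthonormal basis beginning with $x$. By rotation invariance of the rows of $X$,
\[
J=\begin{pmatrix}r^2&r\bar\zeta\T\\ r\bar\zeta&\bar\zeta\bar\zeta\T+\bar Y\bar Y\T\end{pmatrix}.
\]
Here $r$, $\bar\zeta$ and $\bar Y$ are independent, $Nr^2$ is chi-squared with $p$ degrees of freedom, and $\bar\zeta\in\mathbb R^{N-1}$ and $\bar Y\in\mathbb R^{(N-1)\times(p-1)}$ have independent Gaussian entries of variance $1/N$.

Put $m=tn$ and $e^\perp=e-\mu x$. The condition $Av=e-n$ becomes $r^2=\lambda-st\mu$ and $-sr\bar\zeta=te^\perp-m$. Given this condition, $A_L$ has the law of $H$ in Eq.~\eqref{H}, where $\zeta$ is the component of $\bar\zeta$ in $L$. Since $m\perp L$,
\begin{equation}\label{zeta}
|\zeta|^2\le(t/r)^2(1-\mu^2)=(t/r)^2-\beta^2 .
\end{equation}

Let $\varpi$ be the density of $r^2$, and $\varphi_r$ the centered Gaussian density on $x^\perp$ with covariance $r^2I/N$. We have $dv=t^{-k-1}dt\,dx$, $dn=t^{k-N}dm$ and $p_{Av}(e-n)=t^Np_{Ax}(te-m)$. The left side of Eq.~\eqref{first} therefore equals
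\begin{equation}\label{sum}
\sum_F\int_{1/R}^R\frac{dt}{t}\int dx\int_{F^\diamond}dm\ \varpi(r^2)\,\varphi_r(te^\perp-m)\,\E_Y[\Delta\,1_{\rm bad}] .
\end{equation}
Here $x$ runs over the unit vectors of ${\rm ri}\,F$ for which $\mu$ and $r=\sqrt{\lambda-st\mu}$ lie in $[1/R,R]$.

\emph{Step 2: summing over the faces.} Round $r$ up to the nearest number $\sigma$ of the form $\exp(j/N)$, $j\in\mathbb Z$. There are $O(N)$ possible values, and $\varphi_r\le3\varphi_\sigma$. Fix $t$ and $\sigma$, and put $h=t/\sigma$ and $m=\sigma n'$. Then $h\mu=\beta+O(1/N)$, and
\[
\varphi_\sigma(te^\perp-m)\,dm=\sigma^{1-k}\varphi_1(n'-he^\perp)\,dn' .
\]

Now consider the Gaussian vector $z=g+he$. On the set ${\rm ri}\,F+F^\diamond$, write $z=\bar bx+n'$, so that $Pz=\bar bx$. In these coordinates the law of $z$ is
\[
\sqrt{N/2\pi}\;\bar b^{\,k-1}\exp\!\big(-N(\bar b-h\mu)^2/2\big)\,\varphi_1(n'-he^\perp)\,d\bar b\,dx\,dn' .
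\]
Its integral over $\bar b\in[b,b+1/N]$ is at least
\[
N^{-O(1)}\exp\!\big(N(\phi\log b-\chi^2/2)\big)\,\varphi_1(n'-he^\perp)\,dx\,dn' .
\]
By Stirling's formula, $\varpi(r^2)\sigma^{1-k}\le N^{O(1)}\exp\big(N(V+\phi\log b-\chi^2/2)\big)$. The sets ${\rm ri}\,F+F^\diamond$ are disjoint, so the sum over faces becomes a single expectation over $g$. Thus Eq.~\eqref{sum} is at most
\begin{equation}\label{ref}
N^{O(1)}\sup_{t,\sigma}\E_g[1_{\mathcal A}\,\mathcal W],\qquad
\mathcal W=\exp(NV)\,\E_Y[\Delta\,1_{\rm bad}] .
\end{equation}
In this expression $x$ and $F$ are read off from $P(g+he)$. The event $\mathcal A$ requires that $Pz\neq0$, that the parameters are in range, that $r$ rounds to $\sigma$, and that $|Pz|\in[b,b+1/N]$.

The parameters lie in a compact set on which $V$ is continuous. Passing to convergent subsequences and using Lemmas~\ref{lemA} and~\ref{lemB}(a), we get $\mathcal W\le\exp(o(N))$ uniformly on $\mathcal A$. Hence, for any fixed $\eta$, the vectors $g$ that violate Eq.~\eqref{typical} contribute an exponentially small amount.

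\emph{Step 3: typical $g$.} Assume $\mathcal A$, Eq.~\eqref{typical} and $N\ge1/\eta$. Since $z\cdot x=\bar b$, we have $g\cdot x=\bar b-h\mu=\chi+O(\eta)$. We draw three consequences.

First, since $e\in C$, Eq.~\eqref{moreau} gives $g\cdot e+h\le\bar b\mu$. Multiplying by $h$ yields $h^2\le b\beta+O(\eta)$, and Eq.~\eqref{zeta} gives
\begin{equation}\label{zeta2}
|\zeta|^2\le\beta\chi+O(\eta).
\end{equation}

Second, for $u\in K$, Eq.~\eqref{moreau} gives $g\cdot u+h\le\bar b|u|$, with equality at $u=x/\mu$. With $y=1/\mu$, this means
\begin{equation}\label{tangent}
\Omega_g(y)=(g\cdot x)\,y,\qquad \Omega_g(y')\le\Omega_g(y)+\bar b\,(y'-y)\quad(y'\ge1).
\end{equation}
So (G3) holds when $\eta$ is small.

Third, the map $h'\mapsto P(g+h'e)$ is continuous and piecewise linear. On each piece, $P$ acts as the orthogonal projection $\Pi$ onto the span of a face. By Eq.~\eqref{moreau},
\[
\frac{d}{dh'}\,g\cdot P(g+h'e)=e\cdot\Pi g=e\cdot P(g+h'e)-h'|\Pi e|^2\ge g\cdot e\qquad(h'\ge0).
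\]
Integrating gives $\bar b\,(g\cdot x)\ge|Pg|^2+h\,g\cdot e$. The left side is $\phi+O(\eta)$, so (G4) holds when $\eta$ is small.

We claim that, for some $\eta>0$, these assumptions imply $\mathcal W\le\exp(-\eta N)$. If not, take counterexamples with $\eta\to0$, so that $N\to\infty$, and pass to a subsequence on which all parameters converge. Lemma~\ref{lemB}(a) forces $\Psi\ge0$ in the limit, so Lemma~\ref{lemA} gives $r=\sa+s\chi$ there. Thus (G2), (G3) and (G4) hold eventually. By Eq.~\eqref{zeta2} and Lemma~\ref{lemB}(b), (G1) fails with probability at most $\exp(-cN)$, for a fixed $c>0$. The Cauchy--Schwarz inequality then gives $\mathcal W\le\exp(-cN/3)$ eventually, a contradiction. The claim and Eq.~\eqref{ref} prove the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}

Put $a_0=(\sa-1)^2/2$ and $a_1=(\sa+2)^2$. Fix $\gamma\in(0,1)$ and $\ell\ge2a_1$. We call $\lambda$ \emph{admissible} if $|\lambda|\le\ell$ and $s(\lambda-\lambda_s)\ge\gamma$ for one of the signs; that sign is then determined by $\lambda$. Let $\mathcal G$ be the event that the spectrum of $J$ lies in $[a_0,a_1]$ and that
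\[
\lambda_--\gamma/2\le x\T Jx\le\lambda_++\gamma/2\qquad\text{for all unit }x\in C .
\]
By Eq.~\eqref{gordon}, $\mathcal G$ holds w.o.p. On $\mathcal G$, for admissible $\lambda$,
\begin{equation}\label{copos}
v\T Av\ge\gamma|v|^2/2\qquad(v\in C).
\end{equation}
Hence $f$ has a global minimizer on $C$, and it is stationary.

Any stationary point satisfies $v\T Av=e\cdot v$ and $e\cdot(e-Av)\le0$. It follows that $\gamma/2\le t\le\|A\|\le\ell+a_1$ and $\mu\ge\gamma/(2t)$. So on $\mathcal G$ all stationary points are in range, for some $R=R(\alpha,\gamma,\ell)\geq\ell$.

\emph{Part (i), polyhedral cones.} Take $\gamma\le\ep$. If $|\lambda|>\ell$, then $A\succ0$ on $\mathcal G$ and uniqueness is clear. Let $\lambda$ be admissible, and deform $A$ linearly into $I$. By Eq.~\eqref{copos}, the solutions of $\mathcal N(z)=e$ stay bounded during the deformation. Hence $\mathcal N$ has Brouwer degree one at $e$.

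By Eq.~\eqref{KR}, almost surely each solution lies in the interior of its set $F+F^\diamond$. There $\mathcal N$ is linear, with determinant $\det A_L\ne0$. Almost surely on $\mathcal G$, we therefore have
\begin{equation}\label{degree}
\sum_{v\ {\rm stationary}}{\rm sign}\det A_L=1 .
\end{equation}
By Proposition~\ref{prop}, w.o.p.\ every stationary point is good. Every term in Eq.~\eqref{degree} is then $+1$, so there is exactly one term.

\emph{Part (i), general cones.} Choose increasing polyhedral cones $C_j\ni e$ whose union is dense in $C$. Their projections converge to $P$ locally uniformly, and $\omega_j\uparrow\omega$. In particular $\lambda$ is admissible for every $C_j$. We show that almost surely every stationary point for $C$ is a limit of stationary points for $C_j$.

Let $v=Pz$ be stationary. Since $J\succ0$, some column $\xi$ of $X$ has $\xi\cdot v\ne0$. Write $J=J_0+\xi\xi\T$, and define
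\[
\Theta(z)=(\lambda I-J_0)Pz+s(z-Pz-e),\qquad \Xi(z)=\frac{\Theta(z)}{\sqrt{\Theta(z)\cdot Pz}},
\]
the second map on the open set where $\Theta(z)\cdot Pz>0$. The equation $\mathcal N(z)=e$ reads $\Theta(z)=(\xi\cdot Pz)\,\xi$. Its solutions with $\xi\cdot Pz\ne0$ are exactly the solutions of $\Xi(z)=\pm\xi$.

The map $\Xi$ is locally Lipschitz and independent of $\xi$. By Rademacher's theorem and the area formula \cite{EG}, the points at which it has no invertible derivative have an image of measure zero. So almost surely, for each of the $p$ columns, every solution is isolated and has local degree $\pm1$. Such a solution persists under uniformly small continuous perturbations of $\Xi$, and hence when $C$ is replaced by $C_j$ with $j$ large.

If $C$ has two stationary points, then so does $C_j$ for all large $j$. Fatou's lemma transfers the polyhedral probability bound to $C$.

Finally, each step $v\mapsto v'$ of the iteration from a point of $C$ lowers $f$ by at least $\|A\|\,|v'-v|^2/2$. The iterates are thus bounded, and all their limit points are stationary. By uniqueness, they converge.

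\emph{Part (ii).} Let $C$ be polyhedral, and consider the stationary point at $\lambda=\lambda_s+s\gamma$, which is good w.o.p. By Eq.~\eqref{param} and (G2),
\[
\lambda=(\sa+s\chi)(\sa+sb)+O(\delta)=(\sa+s\sqrt\phi)^2+s\sa\,(\sqrt b-\sqrt\chi)^2+O(\delta).
\]
The function $s(\sa+s\sqrt\phi)^2$ increases with $\phi\in[0,1]$. If $\delta$ is small enough in terms of $\gamma$, (G4) gives $\sa(\sqrt b-\sqrt\chi)^2\le2\gamma$. Since $\chi\le1$, we get $\beta\le5\sqrt\gamma$. As $r^2=\lambda-s\beta r$,
\begin{equation}\label{edge}
|x\T Jx-\lambda_s|\le M\sqrt\gamma,
\end{equation}
where $M$ depends only on $\alpha$. For a general cone, apply this to a $C_j$ with $\omega_j$ close to $\omega$. We conclude that, for every $\tau>0$, w.o.p.
\begin{equation}\label{edge2}
\text{some unit $x\in C$ has }|x\T Jx-\lambda_s|<\tau .
\end{equation}
Under the hypothesis of (ii), the choice $\tau=\ep$ gives $x\T Ax<0$, so $f$ is unbounded below along this ray. \qed

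\section{Dual Structure}\label{sec4}

We assume the hypotheses of Theorem~\ref{th2}, and put $\mu_c=q_c^{-1/2}$. This number is positive, since $e\cdot Pg\ge\max(0,e\cdot g)$. As $\ep$ is arbitrary, constant factors in $\ep$ do not matter.

\subsection{Two lemmas}

\begin{lemma}\label{loc}
For each $\tau>0$ there is $\tau'>0$ such that, w.o.p., every unit $x\in C$ with $|e\cdot x-\mu_c|\ge\tau$ satisfies $\lambda_-+\tau'\le x\T Jx\le\lambda_+-\tau'$.
\end{lemma}

\begin{proof}
Let $S$ be the set of such $x$, and let $\hat x=Pg/|Pg|$. By concentration and $\omega\ge\ep$, w.o.p.\ $|e\cdot\hat x-\mu_c|\le\tau/2$. For $x\in S$, Eq.~\eqref{moreau} then gives
\[
g\cdot x\le|Pg|\big(1-|x-\hat x|^2/2\big)\le|Pg|(1-\tau^2/8).
\]
Hence $\E\max_Sg\cdot x\le\omega-\ep\tau^2/8+o(1)$, and Eq.~\eqref{gordon} applies.
\end{proof}

Define the concave function
\[
G(y)=\Omega(y)-|\sqrt\rho-\sa\,y|\qquad(y\ge1).
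\]
Since $\Omega(y)\le y$, we may take $R$ so large that $G\le-1$ beyond $R$, and that the minimizer $y_0$ in the definition of $\rho_0$ lies in $[1,R]$.

\begin{lemma}\label{interval}
For large $N$, the set $\{G\ge0\}$ is a nonempty interval $[y_-,y_+]$, so that $Q=[y_-^2,y_+^2]$. If $y\in[1,R]$ and $G(y)\ge-\delta$, then $y$ is within $O(\delta)$ of this interval. If also $G\le\delta$ on $[y,R]$, then $y=y_++O(\delta)$. If instead $G\le\delta$ on $[1,y]$, then $y=y_-+O(\delta)$.
\end{lemma}

\begin{proof}
For $a\in[0,1]$, the portfolio $a\hat x+(1-a\,e\cdot\hat x)e$ lies in $K$, where $\hat x=0$ if $Pg=0$. Its concentration is at most $1+a^2$, so
\begin{equation}\label{lower}
\Omega(\sqrt{1+a^2})\ge a\omega-N^{-1/2}.
\end{equation}
If $\rho\le\alpha$, then $G(y_0)=\sqrt\rho-\sqrt{\rho_0}$. If $\rho>\alpha$, then $G(\sqrt{\rho/\alpha+a^2})\ge a\omega-\sa\,a^2/2-N^{-1/2}$. In both cases $G(y_1)\ge c_1$ for some $y_1$ and some $c_1(\alpha,\ep)>0$.

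By concavity, moving $y$ a fraction $O(\delta/c_1)$ of the way to $y_1$ makes $G$ nonnegative. Moving $y_\pm$ by such a fraction makes $G$ larger than $\delta$. These two facts give all the assertions.
\end{proof}

In particular, the endpoints of $Q$ are stable under small uniform changes of $\rho$ and $\Omega$.

\subsection{Proof of Theorem~\ref{th2}(i) and (ii)}

In Steps 1--4, $K$ is a polyhedron, so $C$ is polyhedral. We choose $\gamma$ small and $\ell$ large, then $R$, and then $\delta$ small. All depend only on $\alpha$ and $\ep$.

To a stationary point $v$ we attach the portfolio $u=v/(e\cdot v)$, its norm $y=1/\mu$ and its risk $\varrho=r^2y^2$. If $v$ is good, then (G2), (G3) and Eq.~\eqref{param} give
\begin{equation}\label{RS}
\sqrt\varrho=\sa\,y+s\,\Omega(y)+O(\delta),\qquad \lambda/r=\sa+sb+O(\delta).
\end{equation}
For $s=-1$, it follows from (G3) that
\begin{equation}\label{RS2}
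\sa\,y'-\Omega(y')\ge\sqrt\varrho+\frac\lambda r(y'-y)-O(\delta)\qquad(1\le y'\le R).
\end{equation}

\emph{Step 1: the ends of the range.} W.o.p., each of the five multipliers $0$, $\pm\ell$, $\lambda_--\gamma$ and $\lambda_++\gamma$ has a unique stationary point, and it is good. Write $\varrho(\lambda)$ for its risk. Eq.~\eqref{RS2} at $\lambda=0$ gives
\[
\varrho(0)\le\rho_0+O(\delta)\le\rho-\ep/2 .
\]
Given $\tau>0$, Eq.~\eqref{edge} and Lemma~\ref{loc} show that, for small $\gamma$,
\[
\varrho(\lambda_s+s\gamma)\ge\frac{\lambda_s-M\sqrt\gamma}{(\mu_c+\tau)^2}.
\]
If $\rho\le\lambda_sq_c-\ep$, then $\mu_c^2\le\lambda_s/(\rho+\ep)$. For small $\tau$ and $\gamma$ we then have $\varrho(\lambda_s+s\gamma)>\rho$.

\emph{Step 2: exceptional risk levels are rare.} Call an admissible $\lambda$ \emph{exceptional} unless it has exactly one stationary point and that point is good. Let $\mathcal E$ be the set of risks of all stationary points of all exceptional $\lambda$. We bound its Lebesgue measure $|\mathcal E|$ on $\mathcal G$.

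Almost surely, on each face with $e_L\ne0$, no eigenvector of the compression of $J$ is orthogonal to $e_L$. So for all admissible $\lambda$ at once, every stationary point has $A_L$ invertible and equals $A_L^{-1}e_L$. Along such a branch $dv/d\lambda=-sA_L^{-1}v$, which gives $|d\varrho/d\lambda|=O(\|A_L^{-1}\|)$ at stationary points.

By Eq.~\eqref{degree} and Fubini's theorem, almost every exceptional $\lambda$ has some number $j\ge1$ of bad points and at most $j+1$ good ones. A good point has $\|A_L^{-1}\|\le1/\eta$. Therefore
\[
|\mathcal E|\le O(1/\eta)\int\sum_{v\ {\rm bad}}\big(1+\|A_L^{-1}\|\big)\,d\lambda ,
\]
where the integral is over admissible $\lambda$. Proposition~\ref{prop} now gives
\begin{equation}\label{exc}
\E\big[\,|\mathcal E|\,1_{\mathcal G}\big]\le\exp(-cN).
\end{equation}

\emph{Step 3: the case $\rho\notin\mathcal E$.} We use the Leray--Schauder continuation theorem \cite{LS}. It states that if a continuous family of equations over a compact interval has uniformly bounded solutions and nonzero degree, then a connected set of solutions joins the two ends. Hence, on any interval of admissible multipliers with unique stationary points at its ends, stationary points attain every intermediate risk.

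For (i), Step 1 provides a stationary point with $\lambda\in(0,\lambda_--\gamma)$ and risk exactly $\rho$. Since $\rho\notin\mathcal E$, it is unique and good, and so it minimizes $f$. By Eq.~\eqref{Lf}, its portfolio $u\in W$ maximizes $\mathcal L$ on $C$ for
\begin{equation}\label{mult}
\theta=-1/\lambda,\qquad \nu=|u|^2+\theta\rho .
\end{equation}
Thus $d_{\max}\le|u|^2\le q_{\max}\le d_{\max}$. Eq.~\eqref{RS} gives $G(y)=O(\delta)$, and Eq.~\eqref{RS2} gives $G\le O(\delta)$ on $[y,R]$. By Lemma~\ref{interval}, $y=y_++O(\delta)$.

For (ii), $\rho$ lies between two consecutive terms of the list
\[
\varrho(0),\quad\varrho(-\ell),\quad\varrho(\ell),\quad\varrho(\lambda_++\gamma).
\]
In the first and last cases, continuation gives a unique and good stationary point with risk $\rho$ and $s\lambda>0$. Its portfolio minimizes $\mathcal L$, so $q_{\min}=d_{\min}=y^2$. Again $G(y)=O(\delta)$. Moreover $G\le O(\delta)$ on $[1,y]$: for $s=-1$ by Eq.~\eqref{RS2}, and for $s=+1$ by Eq.~\eqref{RS} and the monotonicity of $\Omega$. Hence $y=y_-+O(\delta)$.

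In the middle case, let $\theta$ run over $[-1/\ell,1/\ell]$. The function $|u|^2+\theta u\T Ju$ is strongly convex, so its minimizer on $K$ is continuous in $\theta$ and has risk $\rho$ for some $\theta$. This portfolio minimizes $\mathcal L$ on $C$ for $\nu=|u|^2+\theta\rho$, so the gap is zero. Comparison with $e$ gives $|u|^2=1+O(1/\ell)$, and hence $\rho=\alpha+O(\ell^{-1/2})$ w.o.p. These two implied constants depend only on $\alpha$. For large $\ell$, Eq.~\eqref{lower} then shows that $\min Q$, like $|u|^2$, lies in $[1,1+\ep]$.

In all cases $u$ is an extremizer of $|u|^2+\theta u\T Ju$ on $K$. This gives the assertion about the risk at fixed concentration; if $\theta=0$, then $u=e$ is the only portfolio of its concentration. The multipliers in Eq.~\eqref{mult} are also bounded. This is clear for $s=+1$. For $s=-1$, comparison with the portfolio at $\lambda=0$ gives $\ep/2\le\rho-\varrho(0)\le|\lambda|\rho/a_0$.

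\emph{Step 4: every fixed risk level.} By Eq.~\eqref{exc} and Fubini's theorem, there is a deterministic $a\in[1-N^{-2},1]$ such that $a^2\rho\notin\mathcal E$ w.o.p. So the conclusions hold w.o.p.\ for the data $(X,a^2\rho)$. The density of $aX$ is at most $a^{-Np}=O(1)$ times that of $X$, so they also hold w.o.p.\ for $(aX,a^2\rho)$. After rescaling $\theta$, this is the same optimization problem as $(X,\rho)$. The endpoints of $Q$ move by $o(1)$, by Lemma~\ref{interval}.

\emph{Step 5: general convex rules.} Fix $N$, and take increasing polytopes $K_j\ni e$ whose union is dense in $K$. The quantities $\omega$, $q_c$, $\rho_0$ and $\Omega$ converge, the last locally uniformly by Eq.~\eqref{modulus}. By Fatou's lemma, w.o.p.\ the conclusions hold for infinitely many $K_j$. The optimal portfolios and their multipliers are bounded, so a subsequence converges. The limit portfolio lies in $W$, and it maximizes (in (i)) or minimizes (in (ii)) the limit Lagrangian on $C$. The conclusions for $K$ follow. \qed

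\subsection{Proof of Theorem~\ref{th2}(iii)}

Suppose $\rho\ge\lambda_sq_c+\ep$. Then $\mu_c^2\ge a_0\ep$ and $\rho\mu_c^2\ge\lambda_s+\ep\mu_c^2$. So there are $\tau,c_2>0$, depending only on $\alpha$ and $\ep$, such that
\begin{equation}\label{near}
|\mu-\mu_c|<\tau\quad\Longrightarrow\quad\mu>0\ \text{ and }\ \rho\mu^2\ge\lambda_s+c_2 .
\end{equation}
We may take $c_2\le\min(\tau',a_0)$, with $\tau'$ from Lemma~\ref{loc}.

For $u\in W$, the unit vector $x=u/|u|$ has $x\T Jx=\rho\,(e\cdot x)^2=\rho/|u|^2$. If $|e\cdot x-\mu_c|\ge\tau$, we apply Lemma~\ref{loc}. Otherwise Eq.~\eqref{near} gives $x\T Jx\ge\lambda_s+c_2$, which for $s=+1$ is excluded by Eq.~\eqref{gordon}. Hence, w.o.p.,
\begin{equation}\label{primal}
q_{\max}\le\frac{\rho}{\lambda_-+c_2}\quad(s=-1),\qquad
q_{\min}\ge\frac{\rho}{\lambda_+-c_2}\quad(s=+1).
\end{equation}

By Eq.~\eqref{edge2}, there is a unit $x_*\in C$ for which $\Lambda=x_*\T Jx_*$ is within $c_2/2$ of $\lambda_s$. By Lemma~\ref{loc} and Eq.~\eqref{near}, $u_*=x_*/(e\cdot x_*)$ lies in $K$ and has risk $\rho_*\le\rho$. Moreover,
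\[
\mathcal L(u_*,\nu,\theta)=\frac\rho\Lambda-\Big(\theta+\frac1\Lambda\Big)(\rho-\rho_*).
\]
If $\mathcal L$ is bounded above on the ray through $x_*$, then $\theta\le-1/\Lambda$. Hence $d_{\max}\ge\rho/\Lambda$. If it is bounded below on that ray, then $\theta\ge-1/\Lambda$. Hence $d_{\min}\le\rho/\Lambda$. Comparing with Eq.~\eqref{primal} completes the proof. \qed

\section{Ban on Short Selling}\label{sec5}

Let $K$ be the simplex, so that $C$ is the nonnegative orthant. Let $Z$ be a standard Gaussian variable with distribution function $\Phi$, and put $m_j(h)=\E(Z+h)_+^j$. Define
\[
q(h)=\frac{m_2(h)}{m_1(h)^2},\qquad
\kappa_\pm(h)=\frac{\big(\sqrt{\alpha\,m_2(h)}\pm\Phi(h)\big)^2}{(\alpha-1)\,m_1(h)^2},
\]
and let $h_0>0$ solve $m_2(h_0)=\alpha$. As $h$ increases from $0$ to $\infty$, $q(h)$ decreases from $\pi$ to $1$.

\begin{corollary}\label{cor}
Let $\alpha>1$, and let short selling be banned. For fixed $h$, the following limits hold in probability, and in each case the duality gap is zero w.o.p.:
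\begin{align*}
q_{\max}&\to q(h)&&\text{at }\kappa=\kappa_-(h),\quad 0<h<h_0,\\
q_{\min}&\to q(h)&&\text{at }\kappa=\kappa_-(h),\quad h>h_0,\\
q_{\min}&\to q(h)&&\text{at }\kappa=\kappa_+(h),\quad h>0 .
\end{align*}
The critical risk coefficients are
\[
\kappa_\pm(0)=\frac{\pi\,(\sa\pm1/\sqrt2)^2}{\alpha-1}.
\]
For fixed $\kappa>\kappa_-(0)$, the gap for $q_{\max}$ is bounded away from zero w.o.p. The same holds for $q_{\min}$ when $\kappa>\kappa_+(0)$.
\end{corollary}

\begin{proof}
Here $P$ takes the positive part of each coordinate. So $\omega\to1/\sqrt2$, $\E[e\cdot Pg]=1/\sqrt{2\pi}$ and $q_c\to\pi$.

Eq.~\eqref{tangent} holds for $z=g+he$ with any real $h$, whenever $Pz\neq0$. By the law of large numbers, $\bar b\to\sqrt{m_2}$, $y^2\to q(h)$ and $(g\cdot x)y\to\Phi/m_1$. The Cauchy--Schwarz inequality $m_1^2<m_2\Phi$ shows that $q$ is strictly decreasing, and it maps $\mathbb R$ onto $(1,\infty)$. Thus $\Omega$ converges locally uniformly, and at $y=\sqrt{q(h)}$ its limit has value $\Phi(h)/m_1(h)$ and slope $\sqrt{m_2(h)}$.

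In the limit, $\sa\,y\pm\Omega(y)$ therefore equals $\sqrt{(\alpha-1)\kappa_\pm(h)}$. With the plus sign it increases strictly in $y$. With the minus sign it decreases strictly up to $y=\sqrt{q(h_0)}$ and then increases strictly. This identifies the endpoints of $Q$, and Theorem~\ref{th2} applies.
\end{proof}

Consider the scenario ratio $\alpha=3$ used in the experiments of Ref.~\cite{S2}. The critical risk coefficients are about $1.65$ and $9.35$. Convexity of $f$ requires $\lambda$ outside approximately $(0.54,7.46)$, whereas Theorem~\ref{th1} gives a unique stationary point outside approximately $(1.05,5.95)$.

The number $\pi$ also appears in Ref.~\cite{Kondor}, as the limiting concentration of the minimal-risk portfolio when $\alpha$ decreases to $1/2$. Corollary~\ref{cor} shows that, for every $\alpha>1$, the same number marks the end of Lagrangian duality on both boundaries of the feasible region.

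\section{Conclusion and Future Work}\label{sec6}

For Gaussian returns with $\alpha>1$, we examined the extremes of the investment concentration under convex rules that allow the equally weighted portfolio. Away from two thresholds, a bounded Lagrangian has a single stationary point with overwhelming probability, even when it is far from convex. For cones of extensive dimension and bounded risk, the dual structure found in Ref.~\cite{S2} persists up to the critical concentration $q_c$, and a Lagrangian duality gap opens beyond it. With no trading rules $q_c$ diverges, which explains why no transition is seen in that case.

Several questions remain. We have not determined the extreme concentrations, or the number of local optima, above the critical risk. Theorem~\ref{th1} treats one multiplier at a time, and it gives no rate for the descent iteration. Finally, the proof uses the Gaussian law and the condition $e\in K$ in essential ways, and it would be useful to know what survives without them.

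\appendix

\section{The exponent}\label{appA}

We prove Lemma~\ref{lemA}. If $\phi=0$, then $\chi=0$ and $U_0=0$, and the claim follows from $\log a\le a-1$ at $a=r^2/\alpha$. Let $\phi>0$, and put $l_\pm=(\sa\pm\sqrt\phi)^2$.

The Marchenko--Pastur measure of mass $\phi$ has density $\sqrt{(l_+-a)(a-l_-)}/(2\pi a)$ on $[l_-,l_+]$. It is the limit of $N^{-1}$ times the eigenvalue counting measure of a $k\times k$ principal block of $J$ \cite{MP}. Its logarithmic potential is continuously differentiable, with
\begin{equation}\label{stieltjes}
2\lambda\,U_\phi'(\lambda)=\lambda+\phi-\alpha-
\begin{cases}0,&\lambda\in[l_-,l_+],\\ s\sqrt{(\lambda-l_-)(\lambda-l_+)},& s(\lambda-l_s)>0 .\end{cases}
\end{equation}

Regard $\Psi$ as a function of $r$ and $\lambda$, with $\beta=s(\lambda/r-r)>0$, and put $D=r-s\chi$. Then $D>0$. For $s=+1$ this follows from $r(r+\beta)=\lambda>\phi=\chi(\chi+\beta)$. We have
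\[
\partial_\beta\big(\phi\log b-\chi^2/2\big)=\chi,\qquad
\partial_\beta\chi=-\frac{\chi}{b+\chi},\qquad r\,\partial_r\beta=-2sr-\beta .
\]
It follows that
\begin{equation}\label{deriv}
r\,\partial_r\Psi=\alpha-D^2,\qquad
\partial_rD=\frac{\beta D}{r(b+\chi)}>0,\qquad
\partial_\lambda\Psi=U_\phi'(\lambda)-\frac{s\chi}{r}.
\end{equation}

Suppose first that $s(\lambda-l_s)>0$. There are $b_*>\chi_*>0$ with $b_*\chi_*=\phi$ and
\[
\lambda=\alpha+\phi+s\sa\,(b_*+\chi_*)=(\sa+s\chi_*)(\sa+sb_*).
\]
At $r_*=\sa+s\chi_*$ we have $b=b_*$, $\chi=\chi_*$ and $D=\sa$. By Eq.~\eqref{deriv}, $r_*$ is the unique maximizer of $\Psi$.

The square root in Eq.~\eqref{stieltjes} equals $\sa\,(b_*-\chi_*)$, which gives
\begin{equation}\label{Uprime}
U_\phi'(\lambda)=s\chi_*/r_* .
\end{equation}
Both partial derivatives of $\Psi$ thus vanish at $r_*$, and the maximum is independent of $\lambda$. As $s\lambda\to\infty$, we have $\chi_*\to0$, $r_*\to\sa$ and $r_*b_*/|\lambda|\to1$, while $U_\phi(\lambda)-\phi\log|\lambda|\to0$. So the maximum is zero.

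In the remaining case, the hypothesis $s(\lambda-\alpha)\ge0$ implies $\lambda\in[l_-,l_+]$. The domain of $r$ is given by $s(\sqrt\lambda-r)>0$. At its endpoint $r=\sqrt\lambda$, we have $b=\chi=\sqrt\phi$ and $s(D-\sa)\le0$. By Eq.~\eqref{deriv}, $\Psi$ is strictly smaller than its value $\Psi_0(\lambda)$ at that endpoint. By Eq.~\eqref{stieltjes},
\[
\Psi_0'(\lambda)=U_\phi'(\lambda)-\frac{\lambda+\phi-\alpha}{2\lambda}=0 .
\]
Finally $\Psi_0(l_s)=0$, by continuity from the first case. Hence $\Psi<0$. \qed

\section{The conditioned Hessian}\label{appB}

We prove Lemma~\ref{lemB}.

(a) We use a standard truncation and concentration argument; compare Refs.~\cite{GZ,BBM}. The block matrix in Eq.~\eqref{H} equals $\tilde X\tilde X\T$, where
\[
\tilde X=\begin{pmatrix}r&0\\ \zeta&Y\end{pmatrix}\in\mathbb R^{k\times p}.
\]
Fix $\iota>0$. Let $\Sigma$ be the sum of $\log\max(|\lambda-\sigma_i^2|,\iota)$ over the $k$ singular values $\sigma_i$ of $\tilde X$. Then $\Delta\le(1+1/\iota)\exp\Sigma$.

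Each summand is a Lipschitz function of $\sigma_i$. By the Hoffman--Wielandt inequality, $\Sigma$ is $O(\sqrt N)$-Lipschitz in the Frobenius norm, with a constant depending on $\iota$. Gaussian concentration gives $\E\exp(2\Sigma)\le\exp(2\E\Sigma+O(1))$. Replacing the first row and column of $\tilde X$ by independent Gaussians of variance $1/N$ changes $\E\Sigma$ by $O(\sqrt N)$.

By the Marchenko--Pastur theorem, $\E\Sigma/N$ therefore converges to the integral of $\log\max(|\lambda-\cdot|,\iota)$. When $\phi=0$ the limit is zero, since $\E\Sigma=O(k)$. Letting $\iota\downarrow0$ proves (a).

(b) Put $B=s(\lambda I-YY\T)$. In the limit,
\[
s(\lambda-l_s)=\sa\,(\sqrt b-\sqrt\chi)^2>0 .
\]
Apply Gordon's inequality to the whole sphere in $\mathbb R^{k-1}$. Outside an event of exponentially small probability, the spectrum of $YY\T$ lies in any fixed neighborhood of $[l_-,l_+]$, and so $B\succeq cI$.

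Up to another such event, $\zeta\T B^{-1}\zeta$ is within any fixed tolerance of $|\zeta|^2/(rb)$. If $\phi=0$, this holds because $B$ is close in norm to $s(\lambda-\alpha)I=rb\,I$. If $\phi>0$, rotation invariance lets us take the direction of $\zeta$ uniformly random. Concentration on the sphere then reduces the claim to one about $(k-1)^{-1}{\rm Tr}\,B^{-1}$. This quantity concentrates as in (a), and its limit is $sU_\phi'(\lambda)/\phi=1/(rb)$ by Eq.~\eqref{Uprime}.

The upper left entry of $H$ tends to $\beta r>0$. With $\beta=s(\lambda/r-r)$, its Schur complement is
\[
B-\frac{r+s\beta}{\beta}\,\zeta\zeta\T\ \succeq\
\Big(1-\frac{(r+s\beta)_+}{\beta}\,\zeta\T B^{-1}\zeta\Big)B .
\]
Since $|\zeta|^2\le\beta\chi$ in the limit, the bracket is at least $1-(r+s\beta)_+\chi/(rb)$, up to an arbitrarily small error. This number is positive, because
\[
rb-(r+s\beta)\chi=\beta\,(r-s\chi)=\beta\sa>0 .
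\]
The off-diagonal block of $H$ is bounded, so $H\succeq c'I$ for some $c'>0$. \qed

\end{document}
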